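\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{claim}{Claim}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lnat}{L$^{\natural}$}
\newcommand{\Mnat}{M$^{\natural}$}
\newcommand{\LLnat}{L$^{\natural}_{2}$}
\newcommand{\MMnat}{M$^{\natural}_{2}$}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Homogenization of Integrally Convex Sets\\
and an Obstruction from Matroid Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polyhedron is always a section of a polyhedral cone.
We ask which integrally convex sets are obtained from conic integrally convex
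sets by fixing coordinates, as many as one likes.
Box-total dual integrality is necessary, and we show that it is not sufficient.
All \Lnat-convex, \LLnat-convex, and multimodular sets arise in this way,
but a certain set of common bases of two matroids does not.
For a binary matroid, the associated set of submodular flows arises in this way
if and only if the matroid has no $M(K_4)$-minor.
\end{abstract}

\noindent{\bf Keywords}:
Discrete convex analysis, Integrally convex set, Box-integer cone,
Box-total dual integrality, Submodular flow, Homogenization.

\section{Introduction}

A polyhedron $\{x \mid Ux\le b\}$ is the section at $t=1$ of the cone
$\{(x,t)\mid Ux\le tb,\ t\ge 0\}$.
This construction, called homogenization, is the usual route to the
decomposition of a polyhedron into a polytope and a cone.
The aim of this paper is to decide whether it has a counterpart for
integrally convex sets, or equivalently, for box-integer polyhedra.

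Murota--Tamura \cite{MTdec} introduced conic integrally convex sets and proved
that every integrally convex set is the Minkowski sum of a bounded one and a
conic one. Their proof makes no use of homogenization, and one of their examples
\cite[Remark 3.2]{MTdec} shows that the naive construction fails:
the cone generated by the vectors $(x,1)$ with
$x\in\{(1,1,0),(0,1,1),(1,0,1)\}$ is not box-integer.
There are, however, more flexible constructions.
If $U$ is totally unimodular, for instance, we can turn the whole right-hand
side into variables and obtain the box-integer cone
$\{(x,\beta)\mid Ux\le\beta\}$.
Accordingly, we call $S\subseteq\ZZ^n$ {\em homogenizable} if
\begin{equation}\label{homdef}
 S=\{x\in\ZZ^n\mid (x,b)\in G\}
\end{equation}
for some $m$, some conic integrally convex set $G\subseteq\ZZ^{n+m}$,
and some $b\in\ZZ^m$. No bound is imposed on $m$.

There is one immediate restriction. Multiplying $b$ by a positive integer
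dilates the section, and it follows that the convex hull of a homogenizable set
is box-totally dual integral (box-TDI). Our question is whether this is the
only restriction.
\begin{quote}
Is every integer box-TDI polyhedron a section of a box-integer cone?
\end{quote}

Our main result, Theorem~\ref{THmain}, answers this in the negative.
The counterexample is a set of tournaments on six players.
It can also be written as the set of common bases of two matroids,
so that \MMnat-convex sets are not homogenizable in general.
Theorem~\ref{THbinary} places the example in a classification:
the submodular flows defined by a binary matroid on a complete graph form a
homogenizable set exactly when the matroid has no $M(K_4)$-minor.
On the positive side, \Lnat-convex, \LLnat-convex, and multimodular sets are
homogenizable (Theorem~\ref{THtu}), and the worst-case number of extra
coordinates for \Lnat-convex sets is exactly $n(n+1)$ (Theorem~\ref{THnumber}).
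We do not settle whether every \Mnat-convex set is homogenizable.

To our knowledge the question has not been considered before.
The closest earlier results exclude representations of special kinds.
It is classical that $M(K_4)$ is not a gammoid \cite{Bry71,Oxl11}, and
\v{Z}ivn\'y--Cohen--Jeavons \cite{ZCJ09} found submodular functions that cannot
be expressed by cut functions with any number of auxiliary variables.
These results concern networks.
Totally unimodular systems have the integer decomposition property \cite{BT78},
which common bases of two matroids may lack, the standard example again being
built on $M(K_4)$ \cite[Chapter 42]{Sch03}.
Our choice of $M(K_4)$ is suggested by these facts, but they do not answer the
question: a section of a box-integer cone need not have the integer
decomposition property (Example~\ref{EXidp}).
The difficulty is that we have to exclude all box-integer cones in all
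dimensions, while a structure theory is available only for simplicial ones
\cite{CGV26,GV26}.
We get around this by studying the optimal dual multipliers of the fixed
coordinates, one coordinate at a time.
The only nontrivial property of box-integer cones that this requires is their
closedness under polarity, due to Chervet--Grappe--Robert \cite{CGR21}.

Section~\ref{SCprelim} collects the facts that we use.
Section~\ref{SCresult} states the results, first the positive ones and then the
negative ones. The longer proofs are deferred to Section~\ref{SCproof},
and Section~\ref{SCconcl} lists what remains open.

\section{Preliminaries}\label{SCprelim}

\subsection{Polyhedra}

Polyhedra are assumed to be nonempty, and cones are polyhedral with apex at the
origin. For $x\in\RR^n$ let
\[
 N(x)=\{z\in\ZZ^n \mid |z_i-x_i|<1\ (i=1,\ldots,n)\}.
\]
If $x_i$ is an integer, then $z_i=x_i$ for all $z\in N(x)$.
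A polyhedron $P$ is {\em box-integer} if each of its nonempty intersections with
a box $\{x\mid l\le x\le u\}$, where $l,u\in\ZZ^n$, is an integer polyhedron.
Equivalently,
\begin{equation}\label{round}
 \mbox{every $x\in P$ is a convex combination of points of $P\cap N(x)$.}
\end{equation}
If $x$ lies in a face of $P$, then so do all points with positive coefficients
in such a combination.
By \eqref{round}, box-integrality is inherited by faces and is preserved under
changing signs of coordinates, fixing coordinates to integers (restriction), and
deleting coordinates (projection).
Moreover, every integer point in a projection of $P$ is the image of an integer
point of $P$.

By the Hoffman--Kruskal theorem, $\{x\mid Ux\le b\}$ is box-integer if $U$ is
totally unimodular and $b$ is integral \cite{Sch86}.
For box-TDI polyhedra we refer to \cite[Section 22.4]{Sch86} and the survey
\cite{LP26}. The following characterizations suffice for our purpose.

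\begin{proposition}[Chervet--Grappe--Robert \cite{CGR21}]\label{PRcgr}
\quad

\noindent{\rm (1)}
An integer polyhedron $P$ is box-TDI if and only if $kP$ is box-integer for
every positive integer $k$.

\noindent{\rm (2)}
A rational polyhedron is box-TDI if and only if the linear space parallel to
each of its faces has a basis forming a totally unimodular matrix.

\noindent{\rm (3)}
The polar of a box-integer cone is box-integer.
\end{proposition}

\subsection{Integrally convex sets}

We write $\overline S$ for the convex hull of $S$.
A nonempty set $S\subseteq\ZZ^n$ is {\em integrally convex} if
$x\in\overline{S\cap N(x)}$ for every $x\in\overline S$.
The maps $S\mapsto\overline S$ and $P\mapsto P\cap\ZZ^n$ are mutually inverse
bijections between integrally convex sets and box-integer polyhedra
(see \cite[Proposition 2.2]{MTdec}).
An integrally convex set $G$ is {\em conic} if $\overline G$ is a cone.
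The decomposition theorem of \cite{MTdec} represents every integrally convex
set as $T+G$, with $T$ and $G$ integrally convex, $T$ bounded, and $G$ conic.

The subclasses of \Lnat-, \LLnat-, \Mnat-, and \MMnat-convex sets and of
multimodular sets are treated in \cite{Mur03,MTsurv}.
The common bases of two matroids, if there are any, form an \MMnat-convex set.

\subsection{Submodular flows}\label{SCflow}

Let $V$ be a finite set and let $(V,A)$ be the complete graph on $V$, with each
edge given an arbitrary orientation. For $z\in\RR^A$ and $p\in\RR^V$ put
\[
 \partial z(u)=\sum_{(u,v)\in A}z_{(u,v)}-\sum_{(v,u)\in A}z_{(v,u)},
 \qquad
 \delta p(u,v)=p_u-p_v .
\]
Then $\ip{\delta p}{z}=\ip{p}{\partial z}$.
A vector $z$ with $\partial z=0$ is a {\em circulation}, and the vectors
orthogonal to all circulations are those of the form $\delta p$.
We denote the characteristic vector of $X\subseteq V$ by $\chi_X$, and write
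$x(X)=\sum_{u\in X}x_u$.

Let $f:2^V\to\ZZ$ be a submodular function with $f(\emptyset)=f(V)=0$, and let
\[
 B(f)=\{x\in\RR^V\mid x(X)\le f(X)\ (X\subseteq V),\ x(V)=0\}
\]
be its base polytope.
For any chain of subsets of $V$, the greedy algorithm gives a vertex $x$ of
$B(f)$ with $x(X)=f(X)$ for all members $X$ of the chain \cite{Fuj05}.
A pair $(X,X')$ is {\em modular} for $f$ if
\[
 f(X)+f(X')=f(X\cap X')+f(X\cup X').
\]
The polyhedron of submodular flows and its set of integer points are
\[
 P(f)=\{z\in\RR^A\mid \partial z\in B(f)\},\qquad S(f)=P(f)\cap\ZZ^A .
\]
Let $\Omega$ be either $\RR^A$ or a box with integer bounds.
We say that $\Omega$ is {\em wide} for $f$ if every vertex of $B(f)$ equals
$\partial z$ for some $z$ in the interior of $\Omega$.
The whole space is always wide.
By the Edmonds--Giles theorem \cite{EG77}, $P(f)\cap\Omega$ is an integer
box-TDI polyhedron.

Let $M$ be a matroid on $V$ with rank function $\rho$, and take any
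$x^0\in\ZZ^V$ with $x^0(V)=\rho(V)$. For $f(X)=\rho(X)-x^0(X)$ we have
\begin{equation}\label{flowset}
 S(f)=\{z\in\ZZ^A\mid x^0+\partial z
 \mbox{ is the characteristic vector of a base of $M$}\}.
\end{equation}
We call this a {\em flow set} of $M$.
The functions $f$ and $\rho$ have the same modular pairs.

\section{Results}\label{SCresult}

\subsection{Homogenizable sets}

A polyhedron $P\subseteq\RR^n$ is a {\em section} of a cone
$C\subseteq\RR^{n+m}$ if $P=\{x\mid (x,b)\in C\}$ for some $b\in\RR^m$.
We refer to $m$ as the number of {\em extra coordinates}.
If \eqref{homdef} holds, then the section of $\overline G$ at $b$ is a
box-integer polyhedron whose integer points form $S$.
Thus $S$ is integrally convex and $\overline S$ is a section of a box-integer
cone.

\begin{proposition}\label{PRbasic}
Let $S$ be homogenizable. Then $\overline S$ is box-TDI, and all projections and
nonempty restrictions of $S$ are homogenizable.
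\end{proposition}
\begin{proof}
The section of $\overline G$ at $kb$ is $k\overline S$, so
Proposition~\ref{PRcgr}(1) applies.
For a restriction, count the fixed coordinates among the extra ones.
For a projection, delete the same coordinates from $G$;
the result is again a conic integrally convex set.
\end{proof}

\begin{theorem}\label{THtu}
Let $[\,U\ U'\,]$ be totally unimodular and let $b\in\ZZ^m$. Then the set
\[
 \{x\in\ZZ^n\mid Ux+U'w\le b\ \mbox{for some integer vector $w$}\},
\]
if nonempty, is homogenizable with $m$ extra coordinates.
In particular, \Lnat-convex sets, \LLnat-convex sets, multimodular sets, and
flow sets of gammoids are homogenizable.
\end{theorem}
\begin{proof}
The cone $\{(x,w,\beta)\mid Ux+U'w-\beta\le0\}$ is box-integer by the
Hoffman--Kruskal theorem. Take its integer points and delete $w$.

An \Lnat-convex set is described by bounds on the $x_i$ and the $x_i-x_j$,
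and a multimodular set by bounds on sums of consecutive coordinates
\cite[Table 1]{MTsurv}. Both systems are totally unimodular.
An \LLnat-convex set consists of those $x$ for which $x+w\in S_1$ and
$-w\in S_2$ for some $w$, where $S_1$ and $S_2$ are \Lnat-convex.
Each inequality here bounds the difference of two of the quantities
$0$, $w_i$, $x_i+w_i$. These are the node potentials of a rooted tree whose edges
carry the variables $w_i$ and $x_i$. Hence the coefficient matrix is the
transpose of a network matrix (cf.\ Moriguchi--Murota \cite{MM21}).

Let $M$ be a gammoid. There are a digraph, with $V$ among its nodes, and a set
$Z$ of nodes such that $X\subseteq V$ is independent exactly when it is linked
into $Z$ by disjoint paths. Give the nodes of this digraph unit capacities and
make the nodes of $Z$ sinks. Add a disjoint copy of $(V,A)$ with all arcs
reversed and uncapacitated, carrying the flow $z$. Give the copy of each
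$u\in V$ the supply $x^0_u$, and join it to $u$ by an arc of unit capacity.
The flow on this arc is $x^0_u+\partial z(u)$.
Hence \eqref{flowset} is the projection of the set of integer flows in a
network.
\end{proof}

The number of extra coordinates cannot be kept small.

\begin{theorem}\label{THnumber}
\quad

\noindent{\rm (1)}
Every \Lnat-convex set in $\ZZ^n$ is homogenizable with $n(n+1)$ extra
coordinates, and some \Lnat-convex set is not homogenizable with fewer.

\noindent{\rm (2)}
Some \Mnat-convex set in $\ZZ^n$ is not homogenizable with fewer than
$2^{n+1}-2$ extra coordinates.
\end{theorem}
\begin{proof}
See Section~\ref{SCpfnumber}.
\end{proof}

Homogenizable sets go beyond the totally unimodular systems of
Theorem~\ref{THtu}.

\begin{example}\label{EXidp}
Let $S=\{(0,0,-1),(1,1,-1),(1,0,0),(0,1,0)\}$.
The four vectors $(x,1)$ with $x\in S$ are linearly independent, and any three
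of them form a totally unimodular matrix.
By Proposition~\ref{PRcgr}(1) and (2) they generate a box-integer cone,
so $S$ is homogenizable.
The point $(1,1,-1)$ belongs to $2\overline S$, but not to $S+S$, whose members
have even coordinate sums.
Thus $\overline S$ lacks the integer decomposition property, which all sets in
Theorem~\ref{THtu} have by \cite{BT78}.
\end{example}

\subsection{Non-homogenizable sets}

The negative results rest on a finite test.
For $f$ as in Section~\ref{SCflow}, let $\mathcal G(f)$ be the set of functions
$g:2^V\to\{-1,0,+1\}$ such that $g(\emptyset)=g(V)=0$ and
\begin{equation}\label{supermod}
 g(X)+g(X')\le g(X\cap X')+g(X\cup X')
 \quad\mbox{for every pair $(X,X')$ modular for $f$.}
\end{equation}

\begin{theorem}\label{THtest}
Let $\Omega$ be wide for $f$, and let $X_1,\ldots,X_s\subseteq V$ satisfy
\[
 g(X_1)+\cdots+g(X_s)\le0\qquad\mbox{for all $g\in\mathcal G(f)$}.
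\]
If $P(f)\cap\Omega$ is a section of a box-integer cone, then
$f(X_1)+\cdots+f(X_s)=0$.
\end{theorem}
\begin{proof}
See Section~\ref{SCpftest}.
\end{proof}

The graphic matroid $M(K_4)$ fails this test.

\begin{proposition}\label{PRk4}
Let $V$ be the edge set of $K_4$, let $S(f)$ be a flow set of $M(K_4)$, and let
$\Omega$ be wide for $f$.
Then $P(f)\cap\Omega$ is not a section of any box-integer cone.
\end{proposition}
\begin{proof}
Let $\Delta_1,\ldots,\Delta_4\subseteq V$ be the triangles of $K_4$.
Each edge lies in two of them, so
\begin{equation}\label{sumf}
 \sum_{i=1}^4 f(\Delta_i)=4\cdot2-2x^0(V)=2 .
\end{equation}
By Theorem~\ref{THtest}, it suffices to show that
$\gamma:=\sum_{i=1}^4 g(\Delta_i)\le0$ for every $g\in\mathcal G(f)$.

For distinct edges $e$ and $e'$, the pair $(\{e\},\{e'\})$ is modular.
Therefore $g(\{e\})+g(\{e'\})\le g(\{e,e'\})\le1$, and $g(\{e\})=1$ holds for at
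most one edge $e$.
The pair $(V-e,V-e')$ is also modular, since $K_4$ stays connected when two
edges are removed.
Therefore $g(V-e)+g(V-e')\le g(V-e-e')\le 1$, and $g(V-e)=1$ holds for at most
one edge $e$.

Suppose that $\gamma\ge1$. Then $g(\Delta_i)=1$ for some $i$.
For $j\ne i$, the triangles $\Delta_i$ and $\Delta_j$ share one edge $a_j$,
and their union is $V-e_j$, where $e_j$ is the edge of $K_4$ disjoint from $a_j$.
The pair $(\Delta_i,\Delta_j)$ is modular, as $2+2=1+3$.
The three edges $a_j$ are distinct, and so are the three edges $e_j$.
Adding \eqref{supermod} over these three pairs, we obtain
\[
 \gamma+2=3g(\Delta_i)+\sum_{j\ne i}g(\Delta_j)
 \le\sum_{j\ne i}g(\{a_j\})+\sum_{j\ne i}g(V-e_j)\le 1+1 ,
\]
which contradicts $\gamma\ge1$.
\end{proof}

We now describe the counterexample. Keep $V$ as the edge set of $K_4$, and
regard its six elements as players.
A vector $z\in\{0,1\}^A$ encodes a tournament, where $z_{(u,v)}=1$ means that
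$u$ beats $v$, and $z_{(u,v)}=0$ means that $v$ beats $u$.
Let $S^*\subseteq\{0,1\}^{15}$ be the set of tournaments in which three players
win three games each, the others win two games each, and the former three do not
form a triangle of $K_4$.

\begin{theorem}\label{THmain}
\quad

\noindent{\rm (1)}
The set $S^*$ is integrally convex and $\overline{S^*}$ is box-TDI, but
$\overline{S^*}$ is not a section of any box-integer cone, of any dimension.
In particular, $S^*$ is not homogenizable.

\noindent{\rm (2)}
There are two matroids on $30$ elements whose set of common bases is nonempty
and not homogenizable. In particular, not every \MMnat-convex set is
homogenizable.
\end{theorem}
\begin{proof}
(1) Let $x^0_u$ be the in-degree of $u$ in $(V,A)$ minus $2$, so that
$x^0(V)=15-12=3$. Player $u$ wins $2+x^0_u+\partial z(u)$ games.
Three edges of $K_4$ form a base of $M(K_4)$ unless they form a triangle.
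Hence $S^*=S(f)\cap\Omega$ for the flow set \eqref{flowset} and
$\Omega=[0,1]^A$.

For the characteristic vector $x$ of a base, put
\[
 z_{(u,v)}=\frac12+\frac{x_u-x_v}{6}\qquad((u,v)\in A).
\]
This point is in the interior of $\Omega$, and
\[
 2+x^0_u+\partial z(u)
 =\sum_{v\ne u}\Bigl(\frac12+\frac{x_u-x_v}{6}\Bigr)=2+x_u .
\]
Thus $\Omega$ is wide for $f$.
By the Edmonds--Giles theorem, $\overline{S^*}=P(f)\cap\Omega$ is an integer
box-TDI polytope, and Proposition~\ref{PRk4} applies to it.

(2) Take as the ground set all ordered pairs $(u,v)$ of distinct players, and let
$H_u$ be the set of pairs with first entry $u$.
The bases of the first matroid contain exactly one of $(u,v)$ and $(v,u)$ for
each two players.
The bases of the second are the sets $W$ with $|W\cap H_u|=2+\chi_X(u)$ for all
$u$, where $X$ is some base of $M(K_4)$.
To check the exchange axiom for the latter, let $W$ and $W'$ correspond to $X$
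and $X'$, and take an element of $(W\setminus W')\cap H_u$.
If $u\notin X\setminus X'$, exchange it for an element of
$(W'\setminus W)\cap H_u$.
Otherwise choose $v\in X'\setminus X$ such that $X-u+v$ is a base, and exchange
it for an element of $(W'\setminus W)\cap H_v$.

The projection of the set of common bases to the coordinates in $A$ is $S^*$.
The assertion now follows from (1) and Proposition~\ref{PRbasic}.
\end{proof}

Among binary matroids, $M(K_4)$ is the only obstruction.

\begin{theorem}\label{THbinary}
A flow set of a matroid with an $M(K_4)$-minor is never homogenizable.
A flow set of a binary matroid $M$ is homogenizable if and only if $M$ has no
$M(K_4)$-minor.
\end{theorem}
\begin{proof}
See Section~\ref{SCpfbinary}.
\end{proof}

For polyhedra, homogenizations of a polytope and of a cone combine into a
homogenization of their sum. This fails for the decomposition $S=T+G$ of
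\cite{MTdec}, even when $\overline S$ is box-TDI.

\begin{example}\label{EXsum}
Let $S$ be a flow set of $M(K_4)$, with the edges of $K_4$ named
$12,13,\ldots,34$.
Let $G$ be the set of integer circulations, which is conic and integrally
convex. Let $T$ be the set of members of $S$ supported on the five arcs incident
with the node $34$. These arcs form a spanning tree of $(V,A)$, so $T$ is finite
and $S=T+G$.

Up to signs, a translation, and zero coordinates, $T$ is the set of bases of
$M(K_4)$ with the coordinate $x_{34}$ deleted.
The bases are the integer solutions of $0\le x_e\le1$, $x(V)=3$, and
$x(\Delta_i)\le2$. After $x_{34}$ is eliminated, these conditions become bounds on
the entries of $\xi=(x_{12},x_{13},x_{14},x_{24},x_{23})^{\top}$ and of $U\xi$,
where
\[
 U=\begin{pmatrix}
 1&1&1&1&1\\ 1&1&1&0&0\\ 1&0&1&1&0\\ 1&0&0&1&1\\ 1&1&0&0&1
 \end{pmatrix}.
\]
This is a well-known totally unimodular matrix \cite[Section 19.4]{Sch86}.
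Hence $T$ is homogenizable by Theorem~\ref{THtu}, whereas $T+G$ is not by
Theorem~\ref{THbinary}.
\end{example}

\section{Proofs}\label{SCproof}

Section~\ref{SCpfmult} establishes a lemma on dual multipliers that is valid for
any section of a box-integer cone.
Theorems~\ref{THnumber} and \ref{THtest} are derived from it, independently of
each other. Theorem~\ref{THbinary} then follows from Theorem~\ref{THtu} and
Proposition~\ref{PRk4}.

\subsection{Multipliers of a section}\label{SCpfmult}

Let $P=\{z\in\RR^n\mid(z,b)\in C\}$, where $C\subseteq\RR^{n+m}$ is a box-integer
cone and $b\in\RR^m$.
Let $\Lambda$ be the projection of $C$ to the extra coordinates.
Since $P$ is nonempty, we have $b\in\Lambda$.

\begin{lemma}\label{LMinterior}
Without increasing $m$, we may assume that $b$ is an interior point of $\Lambda$.
\end{lemma}
\begin{proof}
Let $\Lambda_0$ be the face of $\Lambda$ that contains $b$ in its relative
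interior. Then $C_0=C\cap(\RR^n\times\Lambda_0)$ is a face of $C$.
Choose $J\subseteq\{1,\ldots,m\}$ such that $\beta\mapsto\beta_J$ is a bijection
from the linear span of $\Lambda_0$ onto $\RR^J$.
The cone $C_1=\{(z,\beta_J)\mid(z,\beta)\in C_0\}$ is box-integer, being a
projection of a face of $C$.
Its section at $b_J$ is $P$, because $b$ is the only $\beta\in\Lambda_0$ with
$\beta_J=b_J$. Finally, $b_J$ is interior to the image of $\Lambda_0$.
\end{proof}

We make this assumption from now on. Define
\[
 D=\{(q,y)\in\RR^{n+m}\mid \ip{q}{z}\le\ip{y}{\beta}
 \mbox{ for all $(z,\beta)\in C$}\}.
\]
This is the polar of $C$ with the sign of $y$ reversed, so it is box-integer by
Proposition~\ref{PRcgr}(3).
Let $h(q)=\sup\{\ip{q}{z}\mid z\in P\}$.
When $h(q)$ is finite, linear programming duality gives
$h(q)=\min\{\ip{y}{b}\mid(q,y)\in D\}$. Thus the set of optimal multipliers
\[
 Y(q)=\{y\mid (q,y)\in D,\ \ip{y}{b}=h(q)\}
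\]
is a nonempty polyhedron.
For $z\in P$, let $\mathcal N_z=\{q\mid\ip{q}{z}=h(q)\}$ be the normal cone of
$P$ at $z$. The face of $D$ exposed by $(z,b)$ is
\begin{equation}\label{Dz}
 D_z=\{(q,y)\in D\mid\ip{q}{z}=\ip{y}{b}\}
    =\{(q,y)\mid q\in\mathcal N_z,\ y\in Y(q)\}.
\end{equation}
It is a box-integer cone.

\begin{lemma}\label{LMmult}
\quad

\noindent{\rm (1)} $Y(0)=\{0\}$.

\noindent{\rm (2)}
Let $z\in P$ and $q\in\mathcal N_z\cap\{-1,0,+1\}^n$, and suppose that
\begin{equation}\label{rigid}
 \mathcal N_z\cap N(tq)\subseteq\{0,q\}\qquad(0<t<1).
\end{equation}
Then $Y(q)$ is the convex hull of a nonempty subset of $\{-1,0,+1\}^m$.
\end{lemma}
\begin{proof}
(1) If $y\in Y(0)$, then the linear function $\ip{y}{\cdot}$ is nonnegative on
$\Lambda$ and vanishes at the interior point $b$. Hence $y=0$.

(2) By (1) we may assume $q\ne0$.
The set $Y(q)$ is a restriction of $D_z$ and is therefore an integer polyhedron.
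It remains to show that it is contained in $[-1,1]^m$.

Suppose that $y\in Y(q)$ has $\mu:=\|y\|_\infty>1$, and choose $k$ with
$|y_k|=\mu$.
By \eqref{round}, the point $(q/\mu,\,y/\mu)$ of $D_z$ is a convex combination of
points $(q',y')\in D_z$ with $q'\in N(q/\mu)$ and $y'\in N(y/\mu)$.
Every such point has $y'_k=y_k/\mu\ne0$, since $y_k/\mu$ is an integer.
By \eqref{rigid} each $q'$ is $0$ or $q$, and $q'=0$ must occur because
$q/\mu\ne q$. For this point we have $y'\in Y(0)$ by \eqref{Dz}, which
contradicts (1).
\end{proof}

\subsection{Proof of Theorem~\ref{THnumber}}\label{SCpfnumber}

The upper bound in (1) follows from Theorem~\ref{THtu}, since an \Lnat-convex
set is described by at most $2n+n(n-1)=n(n+1)$ inequalities.

For the lower bounds, let $P$ be a full-dimensional polytope with $r$ facets,
whose outer normals are $q^1,\ldots,q^r\in\{-1,0,+1\}^n$.
Suppose that $P$ is a section of a box-integer cone with $m<r$ extra coordinates.
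If $z$ is in the relative interior of the $i$th facet, then $\mathcal N_z$ is the
ray through $q^i$, and \eqref{rigid} holds.
By Lemma~\ref{LMmult}, $h(q^i)=\ip{y^i}{b}$ for some $y^i\in\{-1,0,+1\}^m$.
Hence $(h(q^1),\ldots,h(q^r))$ lies in the column space of a
$\{-1,0,+1\}$-matrix with fewer than $r$ columns.
These column spaces form a finite family of proper subspaces of $\RR^r$, which
depends only on $r$.
Each of them contains at most $\ell^{\,r-1}$ points of a grid with $\ell$ values
in every coordinate.
It is therefore enough to exhibit, for every $\ell$, polytopes of the required
kind whose right-hand sides fill such a grid.

For (1), put $x_0=0$ and consider the inequalities
\[
 x_j-x_i\le d_{ij}\qquad(0\le i,j\le n,\ i\ne j)
\]
with arbitrary $d_{ij}\in\{\ell,\ldots,2\ell-1\}$.
They define a full-dimensional \Lnat-convex polytope.
Given $(i,j)$, let $\pi_j=d_{ij}/2$, $\pi_i=-d_{ij}/2$, and $\pi_k=0$ for all
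other $k$. The point $x_k=\pi_k-\pi_0$ satisfies the inequality for $(i,j)$ with
equality and all the others strictly. Thus there are $r=n(n+1)$ facets.

For (2), let $|V|=n+1$ and
\[
 f(X)=\ell\,|X|\,(n+1-|X|)+\varepsilon(X),
\]
where $\varepsilon(\emptyset)=\varepsilon(V)=0$ and the other values
$\varepsilon(X)\in\{0,\ldots,\ell-1\}$ are arbitrary.
On an incomparable pair of sets, the first term satisfies the submodular
inequality with slack at least $2\ell$. Hence $f$ is strictly submodular.
It follows that $B(f)$ has dimension $n$ and that each of the $r=2^{n+1}-2$
inequalities $x(X)\le f(X)$ with $\emptyset\ne X\ne V$ defines a facet
\cite{Fuj05}.
Deleting one coordinate gives a full-dimensional \Mnat-convex polytope with
$\{-1,0,+1\}$-normals and the same right-hand sides. \qed

\subsection{Proof of Theorem~\ref{THtest}}\label{SCpftest}

We apply Section~\ref{SCpfmult} to $P=P(f)\cap\Omega$.
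For $X\subseteq V$ put
\[
 q_X=\delta\chi_X\in\{-1,0,+1\}^A,\qquad Y_X=Y(q_X).
\]
Since $\Omega$ is wide, $\partial$ maps $P$ onto $B(f)$.
Consequently $h(q_X)=f(X)$, and
\begin{equation}\label{euler}
 \ip{y}{b}=f(X)\qquad(y\in Y_X).
\end{equation}
We have $q_\emptyset=q_V=0$, and so $Y_\emptyset=Y_V=\{0\}$ by
Lemma~\ref{LMmult}(1).

For each vertex $x$ of $B(f)$, fix a point $z(x)$ in the interior of $\Omega$
with $\partial z(x)=x$.
Adding a small circulation to $z(x)$ keeps it in $P$. Therefore
\begin{equation}\label{potential}
 \mathcal N_{z(x)}\subseteq\{\delta p\mid p\in\RR^V\}.
\end{equation}
The next two claims combine \eqref{potential} with the fact that every two nodes
are joined by an arc. If $\delta p'\in N(\delta p)$, this fact shows that
$p'_u-p'_v$ is obtained by rounding $p_u-p_v$, for {\em all} $u,v\in V$.
In particular, $p'$ is constant on every set on which $p$ is constant.

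\begin{claim}\label{CLbound}
For every $X\subseteq V$, the set $Y_X$ is the convex hull of a nonempty subset
of $\{-1,0,+1\}^m$.
\end{claim}
\begin{proof}
We may assume $\emptyset\ne X\ne V$.
Take a vertex $x$ with $x(X)=f(X)$ and let $z=z(x)$, so that
$q_X\in\mathcal N_z$.
Let $0<t<1$ and $q'\in\mathcal N_z\cap N(tq_X)$.
By \eqref{potential} we have $q'=\delta p'$, where $p'$ is constant on $X$ and on
$V\setminus X$. The first value minus the second is a rounding of $t$, that is,
$0$ or $1$. Hence $q'\in\{0,q_X\}$, and Lemma~\ref{LMmult}(2) applies.
\end{proof}

The second claim is a form of the familiar uncrossing argument \cite{EG77},
carried out on the multipliers of the unknown cone.

\begin{claim}\label{CLuncross}
If $(X,X')$ is modular for $f$, then
$Y_X+Y_{X'}\subseteq Y_{X\cap X'}+Y_{X\cup X'}$.
\end{claim}
\begin{proof}
We may assume $X\ne X'$. Write $I=X\cap X'$ and $J=X\cup X'$.
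Take a vertex $x$ with $x(I)=f(I)$ and $x(J)=f(J)$.
Then $x(X)+x(X')=f(X)+f(X')$ by modularity, and hence $x(X)=f(X)$ and
$x(X')=f(X')$. Let $z=z(x)$.
For $y\in Y_X$ and $y'\in Y_{X'}$, the points $(q_X,y)$ and $(q_{X'},y')$ lie in
$D_z$. So does their midpoint $(\delta p,\,(y+y')/2)$, where
\[
 p=\tfrac12(\chi_X+\chi_{X'})=\tfrac12(\chi_I+\chi_J).
\]
If $I=\emptyset$ and $J=V$, then $\delta p=0$. In this case $y+y'=0$ by
Lemma~\ref{LMmult}(1), as required. In all other cases $q_I\ne q_J$.

By \eqref{round} and \eqref{potential}, the midpoint is a convex combination of
points $(\delta p',y'')\in D_z$ with $\delta p'\in N(\delta p)$.
The vector $p$ takes the values $1$, $1/2$, $0$ on $I$, $J\setminus I$,
$V\setminus J$, respectively, and $p'$ is constant on each of these sets.
Normalize $p'$ to be $0$ on the nonempty set $J\setminus I$.
Then its value on $I$ is $0$ or $1$, and its value on $V\setminus J$ is $-1$ or
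$0$. If both $I$ and $V\setminus J$ are nonempty, these two values differ by
exactly $1$. In every case, $p'=\chi_I$ or $p'=\chi_J-\chi_V$.
Thus $\delta p'\in\{q_I,q_J\}$.

Since $\delta p=(q_I+q_J)/2$ and $q_I\ne q_J$, the points with $\delta p'=q_I$
have total weight $1/2$, and so do those with $\delta p'=q_J$.
By \eqref{Dz}, their components $y''$ lie in the convex sets $Y_I$ and $Y_J$,
respectively. Averaging within each of the two groups gives
$y+y'\in Y_I+Y_J$.
\end{proof}

Now fix an extra coordinate $k$ and a sign $\sigma\in\{-1,+1\}$, and define
\[
 g(X)=\max\{\sigma y_k\mid y\in Y_X\}\qquad(X\subseteq V).
\]
This function takes values in $\{-1,0,+1\}$ by Claim~\ref{CLbound}, vanishes at
$\emptyset$ and $V$, and satisfies \eqref{supermod} by Claim~\ref{CLuncross}.
That is, $g\in\mathcal G(f)$.

Choose $y^i\in Y_{X_i}$ for $i=1,\ldots,s$, independently of $k$ and $\sigma$.
By the hypothesis of the theorem,
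\[
 \sigma\sum_{i=1}^s y^i_k\le\sum_{i=1}^s g(X_i)\le0 .
\]
As this holds for every $k$ and both signs, we have $\sum_i y^i=0$.
It follows from \eqref{euler} that $\sum_i f(X_i)=\ip{\sum_i y^i}{b}=0$. \qed

\subsection{Proof of Theorem~\ref{THbinary}}\label{SCpfbinary}

Let $S$ be the flow set \eqref{flowset} of $M$, and suppose that $M$ has a minor
$M'\cong M(K_4)$ on $V'\subseteq V$.
We can write $M'=M/I\setminus J$ with $I$ independent and $J$ coindependent
\cite{Oxl11}. Then the bases of $M'$ are the sets $X\subseteq V'$ such that
$X\cup I$ is a base of $M$.

Choose $z^0\in S$ that corresponds to one such base $X\cup I$, and restrict $S$
by fixing $z_a=z^0_a$ on every arc $a$ with an end outside $V'$.
Let $z'$ be the vector of the remaining coordinates, and let $\partial'$ be the
boundary operator of the complete graph on $V'$.
The vector $x^0+\partial z$ is now equal to $1$ on $I$ and to $0$ on $J$.
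On $V'$ it equals $x'+\partial'z'$ for a fixed $x'\in\ZZ^{V'}$, and taking
$z=z^0$ shows that $x'(V')=3$.
Hence the restriction is a flow set of $M'$.
It is not homogenizable by Proposition~\ref{PRk4}, and therefore neither is $S$,
by Proposition~\ref{PRbasic}.

Conversely, a binary matroid with no $M(K_4)$-minor is a direct sum of
series-parallel networks, and is a gammoid \cite{Bry71,Oxl11}.
Its flow sets are homogenizable by Theorem~\ref{THtu}. \qed

\section{Conclusion}\label{SCconcl}

Conic integrally convex sets suffice for the unbounded part of every integrally
convex set, but their sections do not exhaust even the integer box-TDI
polytopes. Of the five classes considered in \cite{MTdec}, the \Lnat-convex,
\LLnat-convex, and multimodular sets are homogenizable, and the \MMnat-convex
sets in general are not.

The \Mnat-convex case remains open. Our argument uses the arcs of the complete
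graph in an essential way, and Example~\ref{EXsum} shows that the bases of
$M(K_4)$ alone give no counterexample.
The argument also depends on exact modular pairs.
We do not know whether $S(f)$ can fail to be homogenizable for a strictly
submodular function $f$.

\begin{thebibliography}{99}

\bibitem{BT78}
S. Baum and L. E. Trotter, Jr.:
Integer rounding and polyhedral decomposition for totally unimodular systems.
In: Optimization and Operations Research, Springer (1978), 15--23.

\bibitem{Bry71}
T. H. Brylawski:
A combinatorial model for series-parallel networks.
Transactions of the American Mathematical Society {\bf 154} (1971), 1--22.

\bibitem{CGR21}
P. Chervet, R. Grappe, and L.-H. Robert:
Box-total dual integrality, box-integrality, and equimodular matrices.
Mathematical Programming {\bf 188} (2021), 319--349.
Preprint version: arXiv:1804.08977.

\bibitem{CGV26}
P. Chervet, R. Grappe, and M. Vall\'ee:
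Totally equimodular matrices: decomposition and triangulation.
Mathematical Programming (2026).

\bibitem{EG77}
J. Edmonds and R. Giles:
A min-max relation for submodular functions on graphs.
Annals of Discrete Mathematics {\bf 1} (1977), 185--204.

\bibitem{Fuj05}
S. Fujishige:
Submodular Functions and Optimization, 2nd edn. Elsevier (2005).

\bibitem{GV26}
R. Grappe and M. Vall\'ee:
Totally equimodular matrices: polarity and recognition.
arXiv:2612.08847 (2026).

\bibitem{LP26}
E. Lancini and F. Pisanu:
A horizon tour of box-total dual integrality.
Computer Science Review {\bf 61} (2026), 100928.

\bibitem{MM21}
S. Moriguchi and K. Murota:
Note on the polyhedral description of the Minkowski sum of two L-convex sets.
arXiv:2110.10445 (2021).

\bibitem{Mur03}
K. Murota:
Discrete Convex Analysis. SIAM (2003).

\bibitem{MTsurv}
K. Murota and A. Tamura:
Recent progress on integrally convex functions.
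arXiv:2211.10912 (2022).

\bibitem{MTdec}
K. Murota and A. Tamura:
Decomposition of an integrally convex set into a Minkowski sum of bounded and
conic integrally convex sets.
arXiv:2306.09072 (2023).

\bibitem{Oxl11}
J. Oxley:
Matroid Theory, 2nd edn. Oxford University Press (2011).

\bibitem{Sch86}
A. Schrijver:
Theory of Linear and Integer Programming. Wiley (1986).

\bibitem{Sch03}
A. Schrijver:
Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003).

\bibitem{ZCJ09}
S. \v{Z}ivn\'y, D. A. Cohen, and P. G. Jeavons:
The expressive power of binary submodular functions.
Discrete Applied Mathematics {\bf 157} (2009), 3347--3358.

\end{thebibliography}

\end{document}
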